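# The Sparsest Networks for Fully Byzantine-Resilient Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a network can be if two-hop message filtering is to recover attack-free learning under $F$ Byzantine edge attacks per step. Lee and Panagou showed that their algorithm FRAC-MARL does so on $(r,r')$-redundant graphs, and constructed such graphs with $(2F+1)(n-F-1)$ links and maximum degree $n-1$. We prove that their condition is also necessary, and we solve the resulting extremal problem. For every $n\ge 4F^2+2F+3$, the minimum number of links is $(2F+3)(n-1)/2$ if $n$ is odd and $(2F+3)n/2-1$ if $n$ is even. It is attained with maximum degree at most $4F+4$, while every large network needs maximum degree at least $4F+3$. Finally, no average-preserving two-hop aggregation rule can use fewer than $(F+1)(n-1)$ links, even if it is nonlinear and knows the graph. This bound is also tight.

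## I. Introduction

In distributed multi-agent reinforcement learning (MARL), agents with private rewards learn a team objective by averaging parameters over a network [3]. Corrupted messages bias this average, and defenses based on trimming or projection guarantee only a neighborhood of the attack-free limit [4]. Lee and Panagou [1], [2] removed the bias for attacks on links. In their Fully Resilient Actor-Critic MARL (FRAC-MARL), agents relay messages over two hops and accept a value once they hold $\tau$ identical copies. Convergence is exact when the network is $(\tau+F,\tau-F-1)$-redundant.

These results leave the cost of exactness open. First, redundancy is only known to be sufficient. Second, the construction in [1], [2] joins $r$ hubs to all agents, so each hub relays about $n^2$ parameter vectors per step. Reducing the relay overhead is raised in [2, Remark 1]. Edge-minimal graphs are known for maximum $r$-robustness [5], but we know of no such result for redundancy.

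Two results in extremal graph theory are closest to ours. Murty [6] showed that if *every* pair of vertices is joined by $r$ paths of length at most two, then $rn-\binom{r+1}{2}$ edges are needed for $n\ge(3+\sqrt5)r/2$; see also [7]. Burkhardt, Faber and Harris [8, Thm. 2.5] showed that a connected graph with every *edge* in $r-1$ triangles has at least $(r+1)(n-1)/2$ edges. We borrow their idea of charging along a spanning tree, and their chain of cliques. Neither result covers redundant graphs, which can have large diameter and no triangles.

*Contributions.* We prove the following.

- Redundancy is necessary for FRAC-MARL (Theorem 1). Its connectivity requirement, with $r=2F+1$, is necessary for every average-preserving rule (Theorem 2).
- For large $n$, we find the exact minimum size of $(r,0)$- and $(r,1)$-redundant graphs (Theorem 3).
- We deduce the tight limits below, whose ranges of validity are given in Theorem 4.

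| Aggregation rule | Fewest links | Least maximum degree |
|---|---|---|
| FRAC-MARL with $\tau=F+1$ | $(2F+1)(n-F-1)$ | $5F+2$ |
| FRAC-MARL with the best threshold, $\tau=F+2$ | $\frac{(2F+3)(n-1)}2$ ($n$ odd), $\frac{(2F+3)n}2-1$ ($n$ even) | $4F+3$ |
| Best average-preserving rule | $(F+1)(n-1)$ | $2F+2$ |

## II. Notation

Graphs $G=(V,E)$ are simple and undirected, with $n\ge2$ vertices, $e$ edges and maximum degree $\Delta$. Vertex $i$ has neighbor set $N_i$ and degree $d_i$, and $B_i=N_i\cup\{i\}$. The number of edges inside $X\subseteq V$ is $e(X)$.

A *short path* has length one or two. The number of short paths between distinct vertices $i$ and $j$ is
$$p(i,j)=|N_i\cap B_j|=p(j,i).$$
These paths are edge-disjoint. Throughout, $F$ and $\tau$ are positive integers.

## III. Preliminaries

We use the model of [1]. Each step has two rounds. In the first, every agent sends its message to its neighbors. In the second, it forwards to its neighbors all messages received in the first. Agent $i$ keeps at most one copy of agent $k$'s message from each neighbor. Without attacks it holds $p(i,k)$ copies, delivered by $N_i\cap B_k$.

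An *$F$-total attack* arbitrarily alters or drops at most $F$ directed transmissions per step, counting both rounds. The attacker is omniscient. As in [1, Lemma 2], an altered transmission may contain a copy that its sender never received.

In FRAC-MARL, agent $i$ has a critic parameter $v^i_t$ and a team-reward parameter $\lambda^i_t$. Given the reward features $f_t$ and its private reward $r^i_{t+1}$, it computes
$$\tilde\lambda^i_t=\lambda^i_t+\alpha_t\,(r^i_{t+1}-f_t^\top\lambda^i_t)\,f_t,$$
together with a temporal-difference update $\tilde v^i_t$, and sends both. It *accepts* agent $k$ if the most frequent copy $(\hat v^k_t,\hat\lambda^k_t)$ of $k$'s message occurs at least $\tau$ times. Ties are broken uniformly at random. With $M_{i,t}$ the accepted set, it computes
$$\lambda^i_{t+1}=\Big(1-\frac{|M_{i,t}|}{n}\Big)\tilde\lambda^i_t+\frac1n\sum_{k\in M_{i,t}}\hat\lambda^k_t, \tag{1}$$
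and likewise $v^i_{t+1}$.

**Definition 1** ([1]). The graph $G^r$ joins $i$ and $j$ when $p(i,j)\ge r$. For $r>r'\ge0$, $G$ is *$(r,r')$-redundant* if $G^r$ is connected and no pair has $r'<p(i,j)<r$.

Call a learning instance *admissible* if it meets the standing assumptions of [1]: a finite ergodic Markov decision process, full-rank linear features, bounded rewards, positive smooth policies, two-time-scale Robbins–Monro step sizes, and agents that obey the protocol.

**Fact 1** ([1, Thm. 1]). *Let $\tau>F$, and let the network be $(\tau+F,\tau-F-1)$-redundant at every step. For every admissible instance, fixed policy $\theta$ and $F$-total attack, $(v^i_t,\lambda^i_t)\to(v_\theta,\lambda_\theta)$ almost surely for all $i$. Here $v_\theta$ is the temporal-difference fixed point for the team-average reward, and $\lambda_\theta$ is the stationary least-squares fit of that reward.*

The actor guarantee [1, Thm. 2] has the same graph hypothesis, so it also applies to the networks we construct for FRAC-MARL. We say that FRAC-MARL is *fully resilient on $G$ with threshold $\tau$* if the conclusion of Fact 1 holds when the network is always $G$.

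**Problem 1.** Find the fewest links, and the least maximum degree, of an $n$-agent network on which FRAC-MARL is fully resilient for some threshold.

## IV. Necessity of Redundancy

### A. FRAC-MARL

If a pair violates redundancy, the attacker can change one agent's decision without changing the other's. This biases the limit even though every accepted value is correct.

**Theorem 1.** *For $\tau>F$, FRAC-MARL is fully resilient on $G$ if and only if $G$ is $(\tau+F,\tau-F-1)$-redundant. For $\tau\le F$, full resilience implies that $G$ is $(2F+1,0)$-redundant.*

*Proof.* Sufficiency is Fact 1. Assume full resilience. Take the instance with one state, one joint action, features equal to $1$, reward vector $c\in\mathbb R^n$ and $\alpha_t=1/(t+1)$. Then $\lambda_\theta$ is the mean $\bar c$ of $c$.

**Part 1 (balance).** Suppose that under some attack only true values are accepted, and that the weight matrix $W$ in (1) is independent of $t$ and $c$. Every stationary distribution $\mu$ of $W$ satisfies
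$$\mu^\top\lambda_{t+1}=(1-\alpha_t)\mu^\top\lambda_t+\alpha_t\mu^\top c .$$
Hence $\mu^\top\lambda_t=\mu^\top c$ for $t\ge1$. Full resilience gives $\mu^\top c=\bar c$ for all $c$, so the uniform distribution is the only stationary one. In particular, each agent accepts exactly as many agents as accept it.

Without attacks, the acceptance graph is $G^\tau$. By uniqueness of $\mu$ it is connected, so $d_i\ge\tau$ for all $i$.

**Part 2 ($\tau>F$).** Suppose that $p=p(i,k)$ satisfies $\tau-F\le p<\tau+F$.

If $p\ge\tau$, the attacker deletes $p-\tau+1\le F$ relayed copies of $k$'s message as they enter $i$. There are enough relayed copies because $\tau\ge2$. If $p<\tau$, it inserts $k$'s true message into the second-round transmissions to $i$ from $\tau-p\le F$ vertices of $N_i\setminus B_k$. There are enough such vertices because $d_i\ge\tau$.

Repeated at every step, either attack changes exactly one arc of the symmetric acceptance graph, contradicting Part 1. So no such pair exists, and $G^{\tau+F}=G^\tau$ is connected.

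**Part 3 ($\tau\le F$).** Suppose $p(i,k)\le2F$. Choose $\min(F,d_i)\ge\tau$ neighbors of $i$, taking those in $B_k$ first. Make each deliver the same forged message of $k$, with reward parameter $\tilde\lambda_t^k+n$. The forged copies are at least as numerous as the true ones, so almost surely they are accepted infinitely often. At those steps, $\lambda^i_{t+1}$ exceeds a convex combination of the $\tilde\lambda^j_t$ by $1$. This contradicts convergence to $\bar c$. Hence all pairs have $p\ge2F+1$. ∎

### B. Arbitrary Aggregation Rules

The analysis in [1] identifies the limit by using the fact that (1) preserves the network average. We now keep only this property.

An *aggregation rule* gives each agent $i$ a deterministic map, possibly depending on $G$ and $t$, from its view to a new value. The view consists of its value $x_i\in\mathbb R$ and everything it receives when the values are exchanged in the two rounds. The rule is *average-preserving* if the outputs sum to $\sum_i x_i$ for every $x$ and every $F$-total attack. It is *consensual* if, without attacks, iterating it drives every initial vector to agreement.

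**Theorem 2.** *$G$ admits a consensual average-preserving rule if and only if $G^{2F+1}$ is connected.*

*Proof.* Suppose $G^{2F+1}$ is connected. For each neighbor $k$ of $i$ in this graph, agent $i$ recovers $x_k$ by majority over the copies delivered by $N_i\cap B_k$. It then applies the weights in (1). This rule has both properties.

Conversely, take such a rule, and let $h_i(x)$ be the attack-free output of $i$ at a given step. If only second-round transmissions into $i$ are attacked, all other views are unchanged. Preservation of the sum then forces $i$ to output $h_i(x)$.

The same holds if one of the attacked transmissions is instead a first-round transmission into $i$. Indeed, the view of each $j\ne i$ then differs from its attack-free view only in the second-round transmission from $i$. By the previous paragraph, $j$ outputs $h_j(x)$. Hence $i$ outputs $h_i(x)$.

We now use a standard indistinguishability argument (cf. [9]). Let $p(i,k)\le2F$, and let $x,x'$ differ only at $k$. Split $N_i\cap B_k$ into sets $C,C'$ of size at most $F$. On input $x$, replace the copies that $C$ delivers to $i$ by $x'_k$. On input $x'$, replace those that $C'$ delivers by $x_k$. Agent $i$ has the same view in both cases, so $h_i(x)=h_i(x')$.

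Thus each component $S$ of $G^{2F+1}$ evolves independently of the others. Its trajectories from the initial vectors $0$ and $\mathbf 1_{V\setminus S}$ coincide. Their limits must be $0$ and $1-|S|/n$, so $S=V$. ∎

## V. Sparsest Redundant Network Graphs

By Theorem 1, Problem 1 is an extremal problem about graphs. For a given $r\ge2$, define the *excess* of $G$ as
$$\sigma=2e-(r+1)(n-1).$$

### A. A Counting Inequality

**Lemma 1.** *Let $X\subseteq V$. Give each $w\notin X$ a parent $w^*\ne w$ with $p(w,w^*)\ge1$, such that following parents always leads to $X$. Then*
$$2\big(e-e(X)\big)\ \ge\ \sum_{w\notin X}\big(p(w,w^*)+1\big).$$

*Proof.* Call an ordered pair $(w,z)$ of adjacent vertices a *token* if either $w\in X$ and $z\notin X$, or $w\notin X$ and $z\notin B_{w^*}$. Each $w\notin X$ is the first entry of $d_w-p(w,w^*)$ tokens. So the number of tokens is
$$2\big(e-e(X)\big)-\sum_{w\notin X}p(w,w^*).$$
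It suffices to assign a different token to each $y\notin X$. Let $D_y$ consist of $y$ and its descendants, and measure depth from $X$.

*Case 1: $y$ has a neighbor outside $D_y$.* Choose such a neighbor $w$ of least depth. If $w\notin X$, then $w^*$ lies outside $D_y$ and has smaller depth, so $y\notin B_{w^*}$. Whether or not $w\in X$, the pair $(w,y)$ is a token. Assign it to $y$.

*Case 2: all neighbors of $y$ lie in $D_y$.* Then $y^*$ is not adjacent to $y$. Since $p(y,y^*)\ge1$, the vertex $y^*$ has a neighbor in $D_y$. Choose one, $w$, of least depth. Then $w\ne y$, so $w^*\in D_y$, and minimality gives $y^*\notin B_{w^*}$. Assign the token $(w,y^*)$ to $y$.

An assigned token $(w,z)$ determines $y$. If $w\notin D_z$, it comes from Case 1 and $y=z$. Otherwise it comes from Case 2, and $y$ is the child of $z$ with $w\in D_y$. ∎

Suppose $G^r$ is connected. Choosing parents along $G^r$ gives
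$$\sigma\ \ge\ 2e(X)-(r+1)(|X|-1)\quad\text{for every nonempty }X\subseteq V. \tag{2}$$
In particular, $\sigma\ge0$. Next, let $Y$ be a set in which all pairs have $p\ge r+1$. Extend a tree on $Y$ to a spanning tree of $G^r$, and let $X$ be its root. This gives
$$\sigma\ \ge\ |Y|-1. \tag{3}$$

### B. Construction

Put $n_0(r)=2r^2-4r+4$ for odd $r$, and $n_0(r)=r^2-3r+5$ for even $r$.

**Proposition 1.** *For $n\ge n_0(r)$, there is an $(r,1)$-redundant graph with $\Delta\le2r$ whose excess is $r-1$ if $r$ and $n$ are both even, and $0$ otherwise.*

*Proof.* Start with $K_{r+1}$, which has excess $0$, or with $K_{r+2}$ minus an edge, which has excess $r-1$. In both graphs, all pairs have $p\ge r$. Apply the following operations.

1. At a vertex $v$ of degree $r$, add $r$ new vertices forming a clique with $v$.
2. At an edge $vz$ whose ends have degree at most $r+1$, add sets $U,A$ of $r-1$ new vertices each. Join every vertex of $U\cup\{v\}$ to every vertex of $A\cup\{z\}$.

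Both operations apply to the starting graphs. Each creates an edge whose ends have degree $r$, so both remain available, and all degrees stay at most $2r$. The first adds $r$ vertices and $r(r+1)/2$ edges. The second adds $2r-2$ vertices and $r^2-1$ edges. Neither changes the excess.

Every new vertex has exactly one old neighbor, so $p$ is unchanged on old pairs. A new vertex has $p=r$ with the other vertices of its clique, or of its side of the bipartite graph. It has $p\le1$ with every other vertex. Hence $(r,1)$-redundancy is preserved.

For coprime positive $s,t$, every integer at least $(s-1)(t-1)$ is a nonnegative integer combination of $s$ and $t$. For odd $r$, take $(s,t)=(r,2r-2)$: we can add any number of vertices from $(r-1)(2r-3)$ on. For even $r$, take $(s,t)=(r/2,r-1)$: we can add any even number from $(r-2)^2$ on. The second starting graph is needed only when $r$ and $n$ are both even. ∎

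### C. The Parity Obstruction

When $r$ and $n$ are even, parity alone gives only $\sigma\ge1$. To obtain $\sigma\ge r-1$, we show that a graph of smaller excess is assembled from the cliques and bipartite graphs used in the two operations.

Let $G$ be $(r,1)$-redundant. Call a pair *linked* if $p\ge2$, or equivalently $p\ge r$. A *short cycle* is a triangle or a 4-cycle. Its *diagonals* are the three pairs of the triangle, or the two opposite pairs of the 4-cycle. All diagonals are linked, and any two short paths between a pair form a short cycle with that pair as a diagonal.

Take the finest equivalence relation on linked pairs in which the diagonals of each short cycle are equivalent. For $u\ne w$ and $a\ne a'$, we then have
$$a,a'\in N_u\cap B_w\ \Longrightarrow\ \{u,w\}\text{ and }\{a,a'\}\text{ are linked and equivalent.} \tag{4}$$
The *block* of an equivalence class is the union of all short paths between its pairs.

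**Lemma 2.** *If $\sigma\le r-3$, every block is either $K_{r+1}$, with all its pairs as the class, or $K_{r,r}$, with its same-side pairs as the class.*

*Proof.* Let $J$ be the block of a class $\mathcal L$. Every vertex of $J$ lies on a short cycle with diagonals in $\mathcal L$. It therefore belongs to a pair in $\mathcal L$, and has degree at least $r$ in $J$. Let $R$ be the set of vertices of degree exactly $r$ in $J$.

Take any $u\in R$, and let $A$ be its neighbor set in $J$. Every pair $\{u,w\}\in\mathcal L$ satisfies $N_u\cap B_w=A$. Such a pair exists, so by (4) all pairs in $A$ belong to $\mathcal L$. Using (4) again,
$$w\ne u,\ \ |B_w\cap A|\ge2\ \Longrightarrow\ \{u,w\}\in\mathcal L\ \text{ and }\ N_u\cap B_w=A. \tag{5}$$
Applied to $w\in A$, this shows that $A$ is a clique or an independent set.

Let $U\ni u$ be the set of vertices outside $A$ adjacent to all of $A$. By (5), all pairs in $A$ have the same value of $p$. It is $|U|+r-1$ if $A$ is a clique, and $|U|$ otherwise. By (3), this value equals $r$. There are three cases.

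*Case 1: $A$ is a clique.* Then $U=\{u\}$. All pairs in $A\cup\{u\}$ lie in $\mathcal L$, and their short paths stay inside this set. So they form the whole class, and $J=K_{r+1}$.

In the other two cases, $A$ is independent and $|U|=r$. By (4), all pairs in $U$ lie in $\mathcal L$.

*Case 2: every $w\notin A$ has $|B_w\cap U|\le1$.* Then short paths between vertices of $U$ pass through $A$, and conversely. So the same-side pairs form the whole class, and $J=K_{r,r}$.

*Case 3: for some $w\notin A$, the set $Y=B_w\cap U$ has at least two vertices.* Every pair in $Y$ has $r$ short paths through $A$ and another that avoids $A$. Thus $Y\cap R=\emptyset$, and (3) gives $|Y|\le r-2$. For each $a\in A$, (4) gives $\{a,w\}\in\mathcal L$. So the neighbors of $a$ in $J$ include both $U$ and $N_a\cap B_w$. These sets have at least $r$ elements each and meet in $Y$. Hence $a$ has degree at least $r+2$ in $J$, and at least two of its neighbors in $J$ lie outside $R$.

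It remains to exclude the possibility that every $u\in R$ falls under Case 3, including when $R=\emptyset$. Give each vertex a charge equal to its degree in $J$. Let each $u\in R$ take $1/r$ from each of its neighbors in $J$, so that it ends with $r+1$. A donor of degree $d\ge r+2$ keeps at least $d-(d-2)/r\ge r+1$. All other vertices already have charge at least $r+1$. So $J$ has average degree at least $r+1$, and (2) gives $\sigma\ge r+1$, a contradiction. ∎

**Lemma 3.** *If $G$ is $(r,1)$-redundant and $r,n$ are even, then $\sigma\ge r-1$.*

*Proof.* Suppose not. Since $\sigma$ is odd, $\sigma\le r-3$, and Lemma 2 applies.

For a family of blocks, let $H$ be the graph on their vertices whose edges are the pairs in their classes. Let $\rho$ be the number of edges in a spanning forest of $H$, and put
$$\Phi=2\,(\text{number of edges in the union of the blocks})-(r+1)\rho.$$
Partition all blocks into *clusters*, the connected components of the relation of sharing an edge.

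**Part 1 (one cluster).** We claim that a cluster has $\Phi\ge0$, and that $\Phi\ge r-1$ if its $\rho$ is odd.

Add its blocks one at a time, each after the first sharing an edge with an earlier one. Start with a clique if there is one. Initially $(\rho,\Phi)$ is $(r,0)$ or $(2r-2,2)$, so $\rho$ is even. Because each new block contains an old edge, the number of components of $H$ never increases. While there are two components, every edge of the union joins one to the other.

It suffices to show that every step has $\Delta\Phi\ge0$, and that $\Delta\Phi\ge r-1$ when $\Delta\rho$ is odd. Here $\Delta\Phi$ and $\Delta\rho$ denote the increments.

Suppose the new block is a clique with $a\ge2$ old vertices. Then $H$ is already connected, so $\Delta\rho=r+1-a$. At least $\binom{r+1}2-\binom a2$ edges are new, which gives $\Delta\Phi\ge(a-1)(r+1-a)\ge0$. This is at least $r-1$ unless $\Delta\rho=0$.

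Suppose the new block is $K_{r,r}$, with $a,b\ge1$ old vertices on its two sides. Put
$$g=2(r^2-ab)-(r+1)(2r-a-b)=(a-1)(r-b)+(b-1)(r-a)\ge0 .$$
If no components of $H$ merge, then $\Delta\rho=2r-a-b$ and $\Delta\Phi\ge g$. If $\Delta\rho$ is odd, we may assume $a>b$, and then $g\ge b(r-b)\ge r-1$.

If the two components merge, then one side meets both, say the side with $a\ge2$ old vertices. Each of the $b$ old vertices opposite shares a component with one of these, so the edge between them is new. Hence
$$\Delta\rho=2r-a-b+1,\qquad \Delta\Phi\ge g+2b-(r+1).$$
For $(a,b)=(2,1)$, the increment $\Delta\rho$ is even and $\Delta\Phi\ge0$. For $a\ge3$, we have $g\ge2(r-b)$. For $a=2$ and $b\ge2$, we have $g\ge(r-b)+(r-2)$. In both of these cases $g+2b\ge2r$, so $\Delta\Phi\ge r-1$. This proves the claim.

**Part 2 (summation).** The clusters $K$ are edge-disjoint, and $\sum_K\rho(K)\ge n-1$ because $G^r$ is connected. Therefore
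$$\sigma\ \ge\ \sum_K\Phi(K)+(r+1)\Big(\sum_K\rho(K)-(n-1)\Big).$$
If the last bracket is positive, then $\sigma\ge r+1$. Otherwise $\sum_K\rho(K)=n-1$ is odd, so some cluster has $\Phi\ge r-1$. Both alternatives contradict $\sigma\le r-3$. ∎

### D. Minimum Number of Edges

Let $m(n,r,r')$ be the least number of edges of an $(r,r')$-redundant graph on $n$ vertices.

**Theorem 3.** *Let $r\ge2$. For $n\ge n_0(r)$,*
$$m(n,r,1)=\begin{cases}(r+1)n/2-1&\text{if $r$ and $n$ are even,}\\ (r+1)(n-1)/2&\text{otherwise.}\end{cases}$$
*In the second case, $m(n,r,r')$ has the same value for all $1\le r'<r$. For $n\ge3r$,*
$$m(n,r,0)=rn-\binom{r+1}2.$$

*Proof.* The statements for $r'\ge1$ follow from (2), Lemma 3 and Proposition 1.

For $r'=0$, put $M=rn-\binom{r+1}2$. Joining $r$ hubs to all vertices gives $M$ edges and $p\ge r$ for all pairs [1, Prop. 1]. For the lower bound, note that $G$ is connected and that every pair within distance two has $p\ge r$.

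Let $v$ have minimum degree $r+s$, where $s\ge0$. We may assume $s<r$, since otherwise $e\ge rn$. Let $L_0,\dots,L_D$ be the distance layers from $v$. At least $r$ vertices lie outside $B_v$, so $D\ge2$. Each vertex of $L_1$ has at least $r-1$ neighbors in $L_1$. For $k\ge2$, each vertex of $L_k$ has at least $r$ neighbors in $L_{k-1}$.

Mark all edges inside $B_v$. From every other vertex, mark $r$ edges to the preceding layer. The number of marked edges is at least
$$\frac{(r+s)(r+1)}2+r(n-1-r-s)=M-\frac{s(r-1)}2 .$$
It suffices to find $sr$ ends of unmarked edges.

Each vertex of $L_D$ supplies at least $s$ such ends, so we are done if $\ell=|L_D|\ge r$. Otherwise $D\ge3$. Take $z\in L_D$ and $r$ of its neighbors $y\in L_{D-1}$. Since $p(y,z)\ge r$, each $y$ has at least $r-\ell$ neighbors in $L_{D-1}$, and these edges are unmarked. In total there are at least $s\ell+r(r-\ell)\ge sr$ ends. ∎

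Thus Murty's bound persists for $r'=0$ at every diameter. Allowing a single short path between unlinked agents lowers the number of edges per vertex from about $r$ to about $(r+1)/2$.

### E. Maximum Degree

**Proposition 2.** *Let $G$ be $(r,r')$-redundant. If $n>4r$, then $\Delta\ge2r-r'$. If $r'=0$ and $n\ge22r$, then $\Delta\ge(5r-1)/2$.*

*Proof.* If $G^r$ is complete, then for any vertex $i$,
$$4r^2\le r(n-1)\le\sum_{j\ne i}p(i,j)=\sum_{k\in N_i}d_k\le\Delta^2.$$
Otherwise $G^r$ has an induced path $u,v,w$. The set $I=N_v\cap B_u\cap B_w$ has at least $2r-d_v$ elements. If $u\notin I$, then $I\subseteq N_u\cap B_w$, and symmetrically if $w\notin I$. If both lie in $I$, then $(I\setminus\{u\})\cup\{v\}\subseteq N_u\cap B_w$. In every case $r'\ge p(u,w)\ge|I|\ge2r-d_v$. This proves the first claim.

For the second claim, we may assume $\Delta\le5r/2$. Take the distance layers $L_k$ from any vertex $y_0$. As in Theorem 3, for $k\ge1$ each vertex of $L_k$ has at least $r$ neighbors outside $L_{k+1}$, and each vertex of $L_{k+1}$ has at least $r$ neighbors in $L_k$. Hence $|L_{k+1}|\le\frac32|L_k|$. So $L_0,\dots,L_4$ contain fewer than $22r$ vertices, and there is a shortest path $y_0,\dots,y_5$.

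Each of $y_2,y_3$ has at least $r$ neighbors in each adjacent layer, shared with the path vertices two steps away. They also have at least $r-1$ common neighbors, all in $L_2\cup L_3$. So one of them has at least $(r-1)/2$ neighbors in its own layer. ∎

The next construction, which generalizes the Möbius ladder, attains the first bound for $r'=1$.

**Proposition 3.** *For $n=2q(r-1)$ with $q\ge4$, there is an $(r,1)$-redundant graph with $\Delta=2r-1$ and $(r+1)n/2$ edges.*

*Proof.* On the vertex set $\mathbb Z_n$, take the intervals
$$C_j=\{j(r-1),\dots,(j+1)(r-1)\},\qquad j\in\mathbb Z_{2q}.$$
Each has $r$ vertices, and consecutive intervals share an endpoint. Join $C_j$ completely to $C_{j+q}$. The $2q$ endpoints have degree $2r-1$ and all other vertices have degree $r$, which gives the edge count.

Two vertices in a common interval have $p\ge r$, so $G^r$ is connected. For any other pair, the neighborhoods are arcs made of at most two intervals each, with no interval in common. They therefore share at most one vertex. If the pair is adjacent, then for some $j$ the arcs lie in $C_{j-1}\cup C_j\cup C_{j+1}$ and in the opposite three intervals. These sets are disjoint because $q\ge4$. So $p\le1$ in both cases. ∎

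## VI. Optimal Networks

We can now answer Problem 1.

**Theorem 4.** *Let $F\ge1$.*

*(a) For $n\ge4F^2+2F+3$, the least number of links on which FRAC-MARL is fully resilient for some threshold is*
$$\frac{(2F+3)(n-1)}2\quad(n\text{ odd}),\qquad\frac{(2F+3)n}2-1\quad(n\text{ even}).$$
*It is attained with $\tau=F+2$ and $\Delta\le4F+4$. Under the restriction $\tau\le F+1$, the least number is $(2F+1)(n-F-1)$.*

*(b) For $n\ge22(2F+1)$, full resilience requires $\Delta\ge4F+3$, and this is attained when $4F+2$ divides $n$. With $\tau\le F+1$ it requires $\Delta\ge5F+2$, and this is attained when $F$ is even and $2F+1$ divides $n$.*

*(c) For $n\ge8F^2+2$, among networks admitting a consensual average-preserving rule, the least number of links is $(F+1)(n-1)$ and the least maximum degree is $2F+2$.*

*Proof.* By Theorem 1, a fully resilient network is $(r,r-2F-1)$-redundant with $r=\max(\tau,F+1)+F$. Conversely, every $(r,r-2F-1)$-redundant network is fully resilient with $\tau=r-F$.

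(a) For $r=2F+2$, we have $n_0(r)=4F^2+2F+3$. Theorem 3 and Proposition 1 then give the displayed values and the degree bound. For $r\ge2F+3$, (2) gives $e\ge(F+2)(n-1)$, which is no smaller because $n\ge2F+2$.

For $r=2F+1$, we have $n\ge3r$, so the minimum is $(2F+1)(n-F-1)$. This is at least the odd value when $(2F-1)(n-1)\ge4F^2+2F$, and at least the even value when $(2F-1)n\ge4F^2+6F$. Each inequality holds for all $n$ of the relevant parity in the stated range.

(b) For $r=2F+1$, Proposition 2 gives $\Delta\ge5F+2\ge4F+3$. For $2F+2\le r\le4F+2$, it gives $\Delta\ge r+2F+1\ge4F+3$. For larger $r$, use $\Delta\ge r$. Proposition 3 with $r=2F+2$ attains $4F+3$.

To attain $5F+2$, arrange groups of $2F+1$ vertices in a ring and join consecutive groups completely. Place an $F$-regular graph inside each group, which is possible for even $F$. All degrees are $5F+2$, and every pair within distance two has $p\ge2F+1$.

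(c) Apply Theorem 2, (2) and Proposition 1 with $r=2F+1$, for which $n_0(r)=8F^2+2$. Since $(2F+2)(n-1)>(2F+1)n$, we have $\Delta\ge2F+2$. For equality, join each vertex of an $n$-cycle to the $F+1$ nearest vertices on each side. Consecutive vertices then have $p\ge2F+1$. ∎

For example, with $F=2$ and $n=101$, the construction of [1] has 490 links and each hub relays 10,000 messages per step. An optimal network has 350 links, and no agent relays more than 144.

**Remark 1.** The necessity results concern a fixed network. For time-varying networks, the bounds in (a) and (b) apply at each step at which the hypothesis of Fact 1 holds, and our graphs may be relabeled from step to step. Part (c) does not cover protocols that store messages and route them over several steps. All statements concern limits: the hub construction averages exactly in one step, whereas our networks mix more slowly.

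## VII. Conclusion

We showed that redundancy characterizes the networks on which FRAC-MARL is fully resilient, and we found the sparsest such networks. The construction of Lee and Panagou has the fewest links for the threshold $F+1$. Raising the threshold by one reduces the number of links by the asymptotic factor $(4F+2)/(2F+3)$, with degrees independent of $n$. No other threshold does better, and no average-preserving two-hop rule saves more than about half a further link per agent. The trade-off between sparsity and convergence rate remains open.
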